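# How Many Joints Make a Reduced Momentum Model Exact? A Sharp Local Threshold for Humanoids with Generic Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Humanoid motions are planned on templates such as a point mass or a single rigid body, and tracking a template's momentum can make the joints drift. We ask when the posture can be made a function of the template's $d$ coordinates so that robot and template have exactly the same center of mass and angular momentum along every motion. For trees of revolute joints with fixed contacts, the threshold is $3d+3$. With fewer degrees of freedom, almost every template has no smooth realization, whatever the masses. With $3d+3$ joints arranged in consecutive non-parallel pairs (plus one proximal joint if the number is odd) and generic inertial parameters, almost every analytic template has a realization near a given posture. For $3\le d\le6$, *every* nondegenerate analytic template has one, again locally and for generic parameters. Twelve such joints therefore suffice for a point mass, and twenty-one for a rigid body. Under the same hypotheses, we construct a time-invariant postural task that makes the classical momentum controller locally stable and free of drift along moving point-mass or flywheel references.

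## I. INTRODUCTION

Most controllers for balancing and walking rely on a *template* [2], a small model that prescribes the center of mass and the angular momentum. A whole-body controller tracks this momentum, and a postural task resolves the remaining freedom.

Angular momentum is in general not the derivative of a function of the posture [3]. A closed loop of the template can thus leave the robot in a new posture. Nava, Romano, Nori and Pucci [1] observed such a drift in simulations of iCub swaying with zero desired angular momentum. They added an orientation term to the momentum law and proved local asymptotic stability for one contact and zero desired momentum. They also pointed to two open issues: the integrability of the average angular velocity, and the extension to several contacts.

Saccon et al. [4] showed that integrability on the whole configuration space amounts to the vanishing of a curvature. Since this rarely holds, Chen et al. [5] fit an approximate whole-body orientation. Kurtz, Wensing and Lin [6] relate a humanoid to the linear inverted pendulum with a bounded error. Virtual constraints give exact reduced dynamics [7], but these usually differ from the template's, although an exact embedding is known for a planar hopper [8]. Related integrability questions arise in repeatable inverse kinematics [9] and reactionless manipulation [10].

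This paper asks for exactness only on a family of postures, which we are free to design. The contributions are the following.

1. A template with $d\ge3$ coordinates generically needs $3d+3$ degrees of freedom (Theorem 1). Under a condition on the joint axes alone, this number suffices locally for generic masses and generic analytic templates (Theorem 2).
2. For $d\le6$, the same number suffices for each nondegenerate analytic template, including the standard ones, which are far from generic (Theorem 3).
3. The resulting postural task locally removes the drift from the classical momentum law, with one or several contacts (Theorem 4).

The problem resembles local isometric embedding, and we integrate one variable at a time as in the Janet–Cartan and Cartan–Kähler theorems [11]. Jet counting and regular isotropic subspaces come from Gromov's work on generic distributions [12], [13]; see also [14]. Results on generic distributions do not apply to a robot, whose momentum depends on only ten parameters per link. The main new step is to show that this small family already attains the generic threshold.

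Section II sets up the model. Section III gives the obstruction, Section IV the realization theorems, and Section V the controller. Proofs are in the Appendix.

## II. BACKGROUND

### A. Notation

- For $y\in\mathbb R^d$, $\bar y\in\mathbb R^3$ denotes its first three components.
- $\mathrm d$ is the exterior derivative, and $\Psi^*$ is the pullback by a map $\Psi$.
- For $D$ of full row rank, $D^\dagger=D^\top(DD^\top)^{-1}$.
- A property is *generic* if it holds outside the zero set of a nonzero polynomial.

### B. Modelling

The robot is a tree of $n+1$ links and $n$ actuated revolute joints. Its root link, for instance a foot, is fixed to the ground. Other links may be fixed too.

**Assumption 1.** The contact constraints are bilateral and have full rank. On an open set $\mathcal U\subset\mathbb R^N$, $N$ of the joint angles serve as coordinates $q$, and the other, *dependent*, angles are analytic functions of $q$.

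The torques can then impose any $\ddot q$. A joint is *free* if neither it nor any joint between it and the root is dependent. On one foot, all joints are free. On two feet, one may take the six joints of a nonsingular leg as the dependent ones.

The vector $\pi\in\mathbb R^{10(n+1)}$ collects the mass, first moment and second moment of every link. Physical values fill an open set, so a generic property holds for almost all of them. In the proofs we also use unphysical values, but only to show that a polynomial is nonzero.

Let $x(q)$ be the position of a material point, $m$ the total mass, and $c$ the center of mass. Define
$$
P=\int x\,\mathrm dm=mc,\qquad L(v)=\int x\times\partial_vx\,\mathrm dm,\qquad \mathcal H=(\mathrm dP,L).
$$
Thus $\mathcal H\dot q\in\mathbb R^6$ is the momentum about the origin. The centroidal momentum is
$$
H=(H_L,H_\omega)=\big(\dot P,\;L(\dot q)-c\times\dot P\big)=:J_G(q)\dot q .
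$$
The failure of $L$ to be a differential is measured by the $\mathbb R^3$-valued form
$$
\Omega(v,w):=\mathrm dL(v,w)=2\int\partial_vx\times\partial_wx\,\mathrm dm. \tag{1}
$$
Both $\mathcal H$ and $\Omega$ are linear in $\pi$ and independent of the root link's parameters.

A *bent pair* consists of two consecutive free joints, one the parent of the other, whose axes are not parallel. The axes need not intersect.

**Assumption 2** (for a given $d\ge3$). The robot has $p=\lfloor(3d+3)/2\rfloor$ disjoint bent pairs. If $3d+3$ is odd, it has one more free joint, and no paired joint lies between this joint and the root.

This selects $3d+3$ joints. The assumption holds whenever there are $\lceil(3d+3)/2\rceil$ disjoint bent pairs, since a pair nearest the root can supply the extra joint. It also holds for any serial chain of $3d+3$ free joints with non-parallel consecutive axes.

### C. Templates and realizations

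A *template* of dimension $d\ge3$ is a smooth matrix $A(y)\in\mathbb R^{3\times d}$ defined near $0\in\mathbb R^d$. The vector $\bar y$ is the displacement of its center of mass, and $A(y)\dot y$ is its angular momentum. It is *nondegenerate* if the last $d-3$ columns of $A(0)$ are independent. The standard examples are analytic and nondegenerate:

- **Point mass:** $d=3$ and $A=0$. The inverted pendulum models are based on it.
- **Flywheel:** $3\le d\le6$ and $A=(0_{3\times3},A_0)$, where $A_0$ is constant with independent columns. The case $d=3$ is the point mass.
- **Rigid body:** $d=6$ and $A(y)\dot y=R\,\mathbb I R^\top\omega$. Here $\mathbb I>0$ is constant, and $R\in SO(3)$ has exponential coordinates $(y_4,y_5,y_6)$ and angular velocity $\omega$.

A *realization* at $q^0\in\mathcal U$ is a smooth map $\Psi$, defined near $0$, such that
$$
\Psi(0)=q^0,\qquad c(\Psi(y))=c(q^0)+\bar y,\qquad H_\omega=A(y)\dot y \tag{2}
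$$
along every motion $q(t)=\Psi(y(t))$.

On a realization, the posture returns whenever the template does. By the Newton–Euler equations, robot and template also require the same net contact wrench at every speed.

Given $\Psi(0)=q^0$, condition (2) is equivalent to $\Psi^*\mathcal H=\Theta$, where
$$
\Theta t=\big(m\bar t,\;A(y)t+(P(q^0)+m\bar y)\times\bar t\,\big). \tag{3}
$$
The exterior derivative of $\Theta$ is $(0,\sigma)$, with
$$
\sigma(s,t)=(\partial_sA)t-(\partial_tA)s+2m\,\bar s\times\bar t. \tag{4}
$$

## III. AN OBSTRUCTION BELOW THE THRESHOLD

**Theorem 1.** *Let Assumption 1 hold with $N<3d+3$. There are an integer $\nu$ and a set $Z$ of measure zero in the space of degree-$\nu$ Taylor polynomials of $d$-dimensional templates with the following property. A template whose Taylor polynomial at $0$ is not in $Z$ has no realization, at any posture in $\mathcal U$, for any physical $\pi$.*

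Below the threshold, therefore, every template is unrealizable or becomes so after an arbitrarily small polynomial perturbation. The theorem does not exclude that a particular template is realized with fewer joints.

## IV. EXACT REALIZATION AT THE THRESHOLD

### A. Main results

**Theorem 2.** *Let $d\ge3$, let Assumptions 1 and 2 hold, and fix any $q^0\in\mathcal U$. For generic $(\pi,A(0),\partial A(0))$, every analytic template with these first-order data has an analytic realization at $q^0$. Only the $3d+3$ selected joints move.*

The standard templates have very special first-order data, so Theorem 2 alone says nothing about them. The next result covers them at no cost in joints.

**Theorem 3.** *Let $3\le d\le6$, let Assumptions 1 and 2 hold, and fix any $q^0\in\mathcal U$ and any nondegenerate analytic template of dimension $d$. For generic $\pi$, the template has an analytic realization at $q^0$ in which only the $3d+3$ selected joints move.*

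*For the rigid body, the conclusion also holds when $\mathbb I$ is the robot's own locked inertia at $q^0$.*

By Theorem 1, the assertion of Theorem 3 about all nondegenerate templates fails for every robot with fewer than $3d+3$ degrees of freedom. The numbers $12,15,18,21$ are thus optimal for $d=3,4,5,6$.

For $d=6$, a robot with a foot fixed and with heavy limbs reproduces the momentum of a free rigid body in all six directions. The orientation $R$ is an exact function of the posture on the realized family. It need not be the orientation of any link.

**Remark 1.** Consider an iCub-like layout with six joints per leg, three in the torso and four per arm. Each leg has three bent pairs: hip pitch with hip roll, hip yaw with knee, and ankle pitch with ankle roll. Each arm has two, and the torso has one. Assumption 2 thus holds for $d\le6$ on one foot. On two feet, eight pairs remain and it holds for $d\le4$. In that case $N=17$, so Theorem 1 applies from $d=5$ on.

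### B. A finite certificate

Let $E\cong\mathbb R^{3d+3}$ be the space of velocities of the selected joints. The *data* of the problem are $(\mathcal H,\Omega,\Theta,\sigma)$, where $\mathcal H,\Omega$ are evaluated at $q^0$ and restricted to $E$, and $\Theta,\sigma$ are evaluated at $0$. By (1), (3) and (4), the data are linear in $(\pi,A(0),\partial A(0))$.

A *certificate* consists of independent vectors $t_1,\dots,t_{d-1}\in\mathbb R^d$ and vectors $w_1,\dots,w_{d-1}\in E$ such that

- **(C1)** $\mathcal Hw_j=\Theta t_j$ for all $j$;
- **(C2)** $\Omega(w_i,w_j)=\sigma(t_i,t_j)$ for all $i,j$;
- **(C3)** the map $v\mapsto(\mathcal Hv,\Omega(w_1,v),\dots,\Omega(w_{d-1},v))$ from $E$ to $\mathbb R^{3d+3}$ is invertible.

**Lemma 1.** *(a) If some data admit a certificate, there is a polynomial on the space of data, nonzero at these data, whose nonvanishing guarantees a certificate with the same $t_j$. The $w_j$ can be chosen as rational functions of the data.*

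*(b) If the template is analytic and its data admit a certificate, it has an analytic realization with values in $q^0+E$. It also has one at every nearby posture, depending analytically on that posture.*

Taken in the order $w_1,w_2,\dots$, conditions (C1) and (C2) are linear. A certificate for a particular robot can therefore be sought with $d-1$ linear solves and one determinant.

### C. Separation of scales

By Lemma 1, it suffices to find one parameter vector that admits a certificate. We obtain it by making the links lighter and lighter away from the root.

Number the pairs $b=1,\dots,p$ by nondecreasing depth of their first joint in the tree. Give the unpaired joint, if any, the number $0$. This splits $E$ into *blocks* $E_b$. Write $v_b$ for the component of $v$ in $E_b$, and $E_b^*$ for the covectors that vanish on the other blocks. *Link $b$* is the link immediately after the last joint of block $b$.

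When link $b$ has parameters $\pi_b$, let $J_b$ be its contribution to $\mathcal H|_{E_b}$. For $b\ge1$, let $g_b\in\mathbb R^3$ be its contribution to $\Omega$ on the two joints of the pair.

Give link $b$ the parameters $\varepsilon^{2b}\pi_b$, and give all other non-root links zero parameters. Multiply the basis vectors of $E_b$ by $\varepsilon^{-b}$. Denote by $\mathcal H_\varepsilon$ and $\Omega_\varepsilon$ the resulting expressions of $\mathcal H$ and $\Omega$ at $q^0$.

**Lemma 2.** *As $\varepsilon\to0$,*
$$
\mathcal H_\varepsilon|_{E_b}=\varepsilon^b\big(J_b+O(\varepsilon^2)\big),\qquad
\Omega_\varepsilon(v,w)\to\Omega_0(v,w):=\sum_{b\ge1}g_b\det(v_b,w_b). \tag{5}
$$
*Moreover, the following hold for generic $(\pi_b)$.*

*(a) Any three of the $g_b$ are independent, and so are any six of the $g_bg_b^\top$.*

*(b) For small $\varepsilon>0$, $\mathcal H_\varepsilon$ has rank six, and its row space converges to*
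$$
\Lambda_0=\begin{cases}E_1^*\oplus E_2^*\oplus E_3^*,& d\text{ odd},\\ E_0^*\oplus E_1^*\oplus E_2^*\oplus\mathbb R\ell,& d\text{ even},\end{cases}
$$
*for some nonzero $\ell\in E_3^*$.*

The geometry of the robot has disappeared from this limit. Theorems 2 and 3 thereby reduce to questions about configurations of vectors in $\mathbb R^3$, which are answered in Appendices D and E.

## V. CONTROL DESIGN

Fix a flywheel template of dimension $d$, with $3\le d\le6$. Its momentum is $T\dot y$, where $T=\operatorname{diag}(m1_3,A_0)\in\mathbb R^{6\times d}$. A reference $y^r(t)$ defines $H^r=T\dot y^r$ and the error $\tilde H=H-H^r$. The classical momentum law, as recalled in [1], is
$$
\dot H=\dot H^r-K_p\tilde H-K_iI, \tag{6}
$$
with symmetric gains $K_p>0$, $K_i\ge0$ and with $\dot I=\tilde H$. The angular block of $K_i$ is commonly zero. We keep (6) and use the postural task
$$
\ddot z=-k_1\dot z-k_0z,\qquad k_0,k_1>0, \tag{7}
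$$
for a suitable function $z(q)\in\mathbb R^{N-6}$.

**Theorem 4.** *Let Assumptions 1 and 2 hold and fix $q^0\in\mathcal U$. For generic physical $\pi$, there are analytic coordinates $(y,\phi,z)\in\mathbb R^d\times\mathbb R^{6-d}\times\mathbb R^{N-6}$, centered at $q^0$, in which*
$$
H=T\dot y+J_\phi(q)\dot\phi+J_z(q)\dot z,\qquad B(q):=[\,T\;\;J_\phi(q)\,]\ \text{is invertible}. \tag{8}
$$
*The set $\phi=0$, $z=0$ realizes the template, and (6)–(7) determine $\ddot q$ uniquely.*

*Put $\eta=(y-y^r,\phi)$ and $e=(\eta,z,\dot z,\tilde H,K_iI)$. For given gains, there are $\delta,C,\lambda>0$ such that the following hold for every $C^2$ reference with $\sup_t|y^r(t)|\le\delta$ and every initial error with $|e(0)|\le\delta$.*

*(a) If $\dot I=\tilde H$, then $|e(t)|\le C|e(0)|$ for all $t\ge0$. The errors $\tilde H,z,\dot z$ tend to zero exponentially, and $\eta$ tends to a constant.*

*(b) If instead $I=B(q^0)\eta$ and $K_i>0$, then $|e(t)|\le C\exp(-\lambda t)|e(0)|$.*

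The constants do not depend on the speed of the reference.

For $d=3$, the references are arbitrary small motions of the center of mass with zero angular momentum. This is the type of reference that caused the drift in [1], and six bent pairs suffice, on one foot or on two. Part (a) shows that Lyapunov stability and absence of drift need no orientation term once the postural task is well chosen. The orientation term in (b) removes the remaining constant offset, and it vanishes along the desired motion.

For $d=6$, every $C^1$ momentum reference whose time integral stays small is allowed.

## VI. CONCLUSIONS AND FUTURE WORKS

The threshold for realizing a generic $d$-dimensional momentum template exactly is $3d+3$ joints. Trees that satisfy Assumption 2 attain it for generic masses, and for $d\le6$ they do so for every nondegenerate analytic template. A fixed postural task then makes the classical momentum controller free of drift.

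The results are local, and we give no estimate of the size of the neighborhood. They assume an exact model, bilateral contacts and no torque limits. A particular robot may belong to the exceptional set, so its certificate should be checked. Two questions remain open: how large the realized region can be made, and whether the rigid body itself can generically be realized with fewer than twenty-one joints.

## APPENDIX

### A. Proof of Theorem 1

If $\Psi$ is a realization at $q^0$, then $\mathrm dc$ has rank three there. Hence $c$ and some $N-3$ of the joint angles, denoted $\zeta$, are local coordinates. In these coordinates, $\Psi(y)=(c(q^0)+\bar y,\zeta(y))$.

By (2), the degree-$\nu$ Taylor polynomial of $A$ is then an analytic function of $\pi$, $q^0$ and the derivatives of $\zeta$ at $0$ of orders $1,\dots,\nu+1$. These variables range over an open set of dimension at most
$$
10(n+1)+3+(3d-1)\binom{\nu+1+d}{d}.
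$$
The space of Taylor polynomials has dimension $3d\binom{\nu+d}{d}$, which is larger for large $\nu$. The image therefore has measure zero. Let $Z$ be the union of these images over the finitely many choices of $\zeta$. ∎

### B. Proof of Lemma 1

Given $w_1,\dots,w_{j-1}$, conditions (C1) and (C2) on $w_j$ read $D_jw_j=\rho_j$, where
$$
D_j=\big(\mathcal H;\Omega(w_1,\cdot);\dots;\Omega(w_{j-1},\cdot)\big),\qquad
\rho_j=\big(\Theta t_j;\sigma(t_1,t_j);\dots;\sigma(t_{j-1},t_j)\big).
$$
For a certificate $(t_j,w_j^\circ)$, each $D_j$ with $j\le d$ has full row rank by (C3).

*(a)* For other data, define recursively
$$
w_j=w_j^\circ+D_j^\dagger(\rho_j-D_jw_j^\circ). \tag{9}
$$
These are rational functions of the data. At the given data they are regular and equal $w_j^\circ$. They form a certificate wherever the successive denominators and the numerator of $\det D_d$ are nonzero. The product of these polynomials is the required one.

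*(b)* We use the Cauchy–Kovalevskaya theorem: an analytic system $\partial_ju=f(y,u,\partial_1u,\dots,\partial_{j-1}u)$ with analytic initial values on $y_j=0$ has a local analytic solution, which is also analytic in any parameters on which the problem depends analytically.

Complete the $t_j$ to a basis and use the corresponding linear coordinates, so that $t_j=\partial_j$. Put $w_d^\circ=0$. We construct $\Psi$ on $\mathbb R^j\times\{0\}$ by induction on $j$, starting from $\Psi(0)=q^0$.

At step $j$, solve
$$
\partial_j\Psi=w_j^\circ+D_j^\dagger(\rho_j-D_jw_j^\circ),
$$
with the previous step as initial values. Here $D_j$ is evaluated at $\Psi$, with $\partial_i\Psi$ in place of $w_i$, and $\rho_j$ is evaluated at $y$. By induction, $\partial_i\Psi(0)=w_i^\circ$ for $i<j$. Thus $D_j$ has full row rank near the origin and the system is analytic. Its solution stays in $q^0+E$, and $\partial_j\Psi(0)=w_j^\circ$ if $j<d$.

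Let $\theta=\Psi^*\mathcal H-\Theta$. The equation $D_j\partial_j\Psi=\rho_j$ says that $\theta(\partial_j)=0$ and $\mathrm d\theta(\partial_i,\partial_j)=0$ for $i<j$. Hence $\theta(\partial_i)$ does not depend on $y_j$. It vanishes on $y_j=0$ by induction, so $\theta=0$. Step $d$ gives the realization.

At nearby postures, (9) gives certificates that depend analytically on the posture. The same construction, with the posture as a parameter, proves the last claim. ∎

### C. Proof of Lemma 2

By the ordering and Assumption 2, a joint of block $b$ can move link $b'$ only if $b\le b'$. Link $b'$ contributes to $\mathcal H_\varepsilon|_{E_b}$ with the factor $\varepsilon^{2b'-b}$. It contributes to $\Omega_\varepsilon$ on $E_{b_1}\times E_{b_2}$ with the factor $\varepsilon^{2b'-b_1-b_2}$, where $b_1,b_2\le b'$. This proves (5).

Consider a link with zero mass, first moment $h$ and second moment $Q$. A joint with axis direction $a$ gives it the linear momentum $a\times h$. The moment $Q$ adds $(\operatorname{tr}Q\,1_3-Q)a$ to its angular momentum, and $\operatorname{tr}Q\,1_3-Q$ is an arbitrary symmetric matrix.

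Let $a_b,a_b'$ be the axis directions of pair $b$. If $h=0$, the columns of $J_b$ are purely angular. The identity $(a\times x)\times(a'\times x)=xx^\top(a\times a')$ then gives
$$
g_b=2Q(a_b\times a_b').
$$

*(a)* Since $a_b\times a_b'\ne0$, each $g_b$ ranges over all of $\mathbb R^3$, independently of the others. The matrices $gg^\top$ span the six-dimensional space of symmetric matrices. Both conditions in (a) are therefore generic.

*(b)* We first show that the first six columns of $[J_0\;J_1\;J_2\cdots]$ can be made independent, where $J_0$ is omitted for odd $d$. Take all masses zero.

- Let $J_1$ consist of two independent purely angular columns.
- For link 2, choose $h$ orthogonal to neither $a_2\times a_2'$ nor $a_3\times a_3'$. The linear parts of $J_2$ then span $h^\perp$.
- For link 3, take the first moment $a_3'$. The first column of $J_3$ has linear part $a_3\times a_3'\notin h^\perp$. Its second column is purely angular, and arbitrary through $Q$.
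- The third purely angular direction is supplied by this second column if $d$ is odd, and by $J_0$ if $d$ is even.

These six columns are thus generically independent.

Now consider the $6\times6$ minors of $\mathcal H_\varepsilon$, which are the Plücker coordinates of its row space. For odd $d$, the minor on blocks $1,2,3$ has exact order $\varepsilon^{12}$, and all others have higher order. For even $d$, the least possible order is $\varepsilon^9$. Only the two minors that use blocks $0,1,2$ and one column of block 3 can attain it, and at least one does. Normalizing and passing to the limit gives $\Lambda_0$. ∎

### D. Proof of Theorem 2

Put $k=d-1$ and choose $(\pi_b)$ as in Lemma 2. We specify $w_1,\dots,w_k$ by linear maps $F_b:\mathbb R^k\to E_b$, where $F_bs$ is the block-$b$ component of $\sum_js_jw_j$. By (5), the map
$$
\Phi:v\mapsto\big(\Omega_0(w_j,v)\big)_{j\le k}\in\mathbb R^3\otimes\mathbb R^k
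$$
sends $E_b$ onto $g_b\otimes(\ker F_b)^\perp$ for $b\ge1$.

*1) We make $\Phi$ bijective on the common kernel of $\Lambda_0$, which has dimension $3k$.* We use two constructions.

Three blocks, each with an invertible $F_b:\mathbb R^2\to E_b$, are mapped onto $\mathbb R^3\otimes\mathbb R^2$, because their $g_b$ are independent.

Four blocks, with $F_b:\mathbb R^3\to E_b$ and $\ker F_b=\mathbb Rg_b$, are mapped onto the traceless $3\times3$ matrices. Indeed, if a matrix is orthogonal to every $g_b\otimes g_b^\perp$, its transpose has four eigenvectors in general position, so it is scalar. The line $\ker\ell\subset E_3$ can be sent onto $\mathbb R\,g_3\otimes g_3$ by a choice of $F_3$. This line and the four blocks are then mapped onto $\mathbb R^3\otimes\mathbb R^3$.

For odd $d$, the kernel of $\Lambda_0$ consists of $3k/2$ blocks, and we take $k/2$ copies of the first construction. For even $d$, it consists of the line and $4+3(k-3)/2$ blocks, and we take the second construction with $(k-3)/2$ copies of the first. Each copy acts on its own coordinates of $\mathbb R^k$, and the unused $F_b$ are zero.

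*2) Conclusion.* Condition (C3) is open and depends on $\mathcal H$ only through its row space. By Lemma 2, it holds for small $\varepsilon$. Since $\mathrm dP$ is onto and $k\ge2$, a small perturbation of the $w_j$ makes the vectors $\mathrm dP(w_j)$ span at least a plane.

Choose the root parameters so that $m=1$. The rank condition just obtained allows us to choose independent $t_1,\dots,t_k\in\mathbb R^d$ with $\bar t_j=\mathrm dP(w_j)$. Then choose $A(0)$ to satisfy (C1), and $\partial A(0)$ to satisfy (C2). One value of $(\pi,A(0),\partial A(0))$ thus admits a certificate, and Lemma 1 proves the theorem. ∎

### E. Proof of Theorem 3

We first construct a certificate with $\sigma$ replaced by zero, and then restore $\sigma$ by scaling. Throughout, the root parameters are adjusted so that $m=1$, $P(q^0)=0$ and the locked inertia is $1_3$. This does not affect $\mathcal H$ or $\Omega$. It fixes $\sigma$ and the map $\Theta t=(\bar t,A(0)t)$, which is injective by nondegeneracy.

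Put $k=d-1$ and write $E=E'\oplus E''$, where $E''$ consists of the last $2k$ blocks. Then $\dim E'=7-d$. We divide $E''$ into groups as follows.

| $d$ | Blocks of $E'$ | Groups in $E''$ |
|---|---|---|
| 3 | 1, 2 | four blocks, including block 3 |
| 4 | 0, 1 | six blocks, including blocks 2 and 3 |
| 5 | 1 | four including block 2, and four including block 3 |
| 6 | 0 | four including block 1, and six including blocks 2 and 3 |

Choose $(\pi_b)$ as in Lemma 2 and such that
$$
\operatorname{Im}\Theta+\sum_{E_b\subset E'}\operatorname{Im}J_b=\mathbb R^6. \tag{10}
$$
This condition is also generic. Indeed, $\operatorname{Im}\Theta$ has a purely angular complement of dimension $6-d$. By Appendix C, one block can produce any single purely angular direction, which settles $d=5$. Two blocks can produce all three, which settles $d=3,4$. Nothing is needed for $d=6$.

*1) Vectors on which $\Omega_0$ vanishes.* We use the notation $F_b,\Phi$ of Appendix D.

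In a group of four blocks, there is a relation $\sum\beta_bg_b=0$ with all $\beta_b\ne0$. Choose $F_b:\mathbb R^2\to E_b$ with determinant $\beta_b$. Then $\Omega_0$ vanishes on the two resulting vectors, and $\Phi$ is onto $\mathbb R^3\otimes\mathbb R^2$.

In a group of six blocks, we use Gale duality [15]. Take a $3\times6$ matrix whose rows are a basis of the linear relations among the $g_b$, and let $n_b$ be its columns. Then
$$
\sum_bg_bn_b^\top=0. \tag{11}
$$
Any three $n_b$ are independent, since otherwise a nonzero relation would involve at most three $g_b$. Choose $F_b:\mathbb R^3\to E_b$ whose two rows have cross product $n_b$. Then $\ker F_b=\mathbb Rn_b$ and
$$
\det(F_bs,F_bs')=n_b^\top(s\times s').
$$
By (11), $\Omega_0$ vanishes on the three resulting vectors.

Suppose that $\Phi$ is not onto $\mathbb R^3\otimes\mathbb R^3$. Then some matrix $X\ne0$ satisfies $Xg_b=\alpha_bn_b$ for all six $b$, with scalars $\alpha_b$.

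- If $X$ has rank one, at most two $g_b$ lie in its kernel. At least four $n_b$ are then parallel, which is impossible.
- If $X$ has rank two, at most one $g_b$ lies in its kernel. At least five $n_b$ are then coplanar, which is impossible.
- If $X$ is invertible, all $\alpha_b$ are nonzero. Equation (11) gives $\sum\alpha_b^{-1}g_bg_b^\top=0$, contrary to Lemma 2(a).

So $\Phi$ is onto. Since $F_3n_2\ne0$, we may compose $F_3$ with a rotation of $E_3$ so that $\ell(F_3n_2)\ne0$. This preserves the properties above and makes $s\mapsto(F_2s,\ell(F_3s))$ injective.

Taking the direct sum over the groups in the table gives independent vectors $w_1,\dots,w_k\in E''$. The form $\Omega_0$ vanishes on their span $W$, and $\Phi$ is onto $\mathbb R^{3k}$. Its kernel has dimension six and contains $E'\oplus W$, so it equals $E'\oplus W$.

The space $\Lambda_0$ contains all covectors supported on $E'$. By the table, it also contains the covectors of one full block from each group of four, and $E_2^*$ and $\ell$ for a group of six. Hence no nonzero vector of $E'\oplus W$ is annihilated by $\Lambda_0$. This is (C3) for the limit $(\Lambda_0,\Omega_0)$.

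*2) Passing to $\varepsilon>0$.* Let
$$
\Lambda'_\varepsilon=\{\xi^\top\mathcal H_\varepsilon:\ \xi\perp\operatorname{Im}\Theta\},
$$
and let $b'$ be the last block of $E'$. By (5) and (10), for unit $\xi\perp\operatorname{Im}\Theta$, the restriction of $\xi^\top\mathcal H_\varepsilon$ to $E'$ has norm at least a positive constant times $\varepsilon^{b'}$. Its restriction to $E''$ is $O(\varepsilon^{b'+1})$. Along a sequence $\varepsilon\to0$, the spaces $\Lambda'_\varepsilon$ therefore converge to a subspace of $\Lambda_0$ that annihilates $E''$.

Define $w_j(\varepsilon)$ recursively as the orthogonal projection of $w_j$ onto the common kernel of $\Lambda'_\varepsilon$ and of the $\Omega_\varepsilon(w_i(\varepsilon),\cdot)$, $i<j$. By step 1, the limiting constraints are independent and are satisfied by $w_j$. Hence $w_j(\varepsilon)\to w_j$.

Fix a small $\varepsilon$ in the sequence. Then (C3) holds, $\Omega_\varepsilon$ vanishes on the $w_j(\varepsilon)$, and $\mathcal H_\varepsilon w_j(\varepsilon)=\Theta t_j$ for some $t_j\in\mathbb R^d$. On the span of the $w_j(\varepsilon)$, the invertible map in (C3) reduces to $\mathcal H_\varepsilon$. The $t_j$ are therefore independent, and the data $(\mathcal H_\varepsilon,\Omega_\varepsilon,\Theta,0)$ admit a certificate.

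*3) Restoring $\sigma$.* By Lemma 1(a), the data $(\mathcal H_\varepsilon,\Omega_\varepsilon,\Theta,\mu\sigma)$ admit a certificate $(t_j,\hat w_j)$ for small $\mu>0$. Then $(t_j,\hat w_j/\mu)$ is a certificate for
$$
(\mu\mathcal H_\varepsilon,\ \mu\Omega_\varepsilon,\ \Theta,\ \sigma).
$$
These are the true data when the parameters of all non-root links are multiplied by $\mu$. One value of $\pi$ thus admits a certificate for the given template, and Lemma 1 proves the first claim.

For the last claim, apply the construction to the rigid body with $\mathbb I=1_3$, which is the locked inertia of our example. When $\mathbb I$ is the locked inertia, the polynomial of Lemma 1(a) becomes a rational function of $\pi$. It is nonzero at our example, and hence generically. ∎

### F. Proof of Theorem 4

*1) Coordinates.* For generic $\pi$, Appendix E gives a certificate at $q^0$. In particular, $J_G(q^0)$ has rank six. Let the columns of $V_z$ be a basis of its kernel, and choose $V_\phi$ so that $[\,T\;\;J_G(q^0)V_\phi\,]$ is invertible.

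By Lemma 1(b), there are realizations $\Psi_{\phi,z}$ at the postures $q^0+V_\phi\phi+V_zz$, jointly analytic in $(y,\phi,z)$. They satisfy $J_G\,\partial_y\Psi_{\phi,z}=T$ identically. The map $(y,\phi,z)\mapsto\Psi_{\phi,z}(y)$ thus has an invertible differential at $0$, and (8) holds near $q^0$. The map $\dot q\mapsto(H,\dot z)$ is then invertible, so (6)–(7) determine $\ddot q$.

*2) Stability.* Subtracting $H^r$ from (8) gives
$$
\dot\eta=B(q)^{-1}\big(\tilde H-J_z(q)\dot z\big). \tag{12}
$$
The reference velocity does not appear, and the coefficients are bounded near $q^0$. By (7), $(z,\dot z)$ decays exponentially.

In case (a), $(\tilde H,K_iI)$ obeys an autonomous linear system on $\mathbb R^6\times\operatorname{Im}K_i$. The function $|\tilde H|^2+I^\top K_iI$ is positive definite there and has derivative $-2\tilde H^\top K_p\tilde H$. If $\tilde H\equiv0$, then $K_iI\equiv0$. By LaSalle's principle, this system is exponentially stable. Equation (12) now gives
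$$
|\dot\eta(t)|\le C\exp(-\lambda t)|e(0)|,
$$
and integration proves (a).

In case (b), equations (6) and (12) give
$$
\dot I=B(q^0)B(q)^{-1}\big(\tilde H-J_z\dot z\big),\qquad \dot{\tilde H}=-K_p\tilde H-K_iI .
$$
With the coefficients frozen at $q^0$, these equations and (7) form a cascade of two exponentially stable linear systems. A strict quadratic Lyapunov function for the cascade remains strict while $q$ is in a small enough neighborhood of $q^0$. This proves (b).

In both cases, the estimates hold as long as $q$ remains in a fixed neighborhood of $q^0$. For small $\delta$, they keep $q$ in a smaller compact neighborhood, and they bound $\dot q$ on bounded time intervals. They therefore hold for all $t\ge0$. ∎
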